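\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathcal T}
\newcommand{\TW}{\mathcal T_{\mathcal W}}
\newcommand{\TQ}{\mathcal T^{\mathcal Q}}
\newcommand{\Ot}{\widetilde O}

\title{\LARGE\bf Multi-Scale Q-Tree Search: Hierarchical Abstractions for\\ Every Information Budget at the Cost of One Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we extend the optimality theorem for Q-tree search from the Lagrangian objective to the whole trade-off between compression and relevant information.
Q-tree search reaches only the vertices of the concave envelope of this trade-off, and under a hard budget it can lose almost all of the attainable information.
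For a map with $N$ cells and any joint distribution $p(x,y)$, we compute in $\Ot(N+\varepsilon^{-2})$ operations a list that contains every Q-tree search solution and serves all budgets at once.
The budget is never exceeded, and the information retained is within $\varepsilon I(X;Y)$ of the optimum.
For fixed-point data the time becomes $\Ot(N+\varepsilon^{-\kappa})$, where $\kappa$ is any exponent achievable for $(\max,+)$-convolution.
We prove that no smaller exponent is possible, even for binary occupancy grids with a uniform prior.
\end{abstract}

\section{Introduction}

An agent with limited memory or bandwidth has to decide which details of its environment to keep.
The information bottleneck method \cite{TPB} expresses this decision through two quantities: the \emph{rate} $I(T;X)$ of an abstraction $T$ of the signal $X$, and its \emph{relevance} $I(T;Y)$ to a variable of interest $Y$.
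Larsson, Maity and Tsiotras \cite{LMT} applied the method to quadtrees.
Their main theorem states that, for a given $\beta>0$, the Q-tree search algorithm returns the minimal tree that maximizes $I(T;Y)-I(T;X)/\beta$.

Resources, however, usually come as budgets.
Later work therefore posed the hard-constrained problem as an integer program \cite{MILP} and studied its linear relaxation \cite{LP} and its dual \cite{Dual}.
Strong duality fails \cite{Dual}: varying $\beta$ traces only the concave envelope of the trade-off, as in the classical pruning method of Chou, Lookabaugh and Gray \cite{CLG}.
The recent sampling method of \cite{JL} also addresses the Lagrangian objective.
For the related tree-structured vector quantizers, exact pruning under an entropy constraint is NP-hard \cite{LSC}.

Other studies treat the underlying combinatorial problem, a knapsack problem with precedence constraints on a tree.
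Johnson and Niemi \cite{JN} obtain relative error $\varepsilon$ for one budget in roughly $N^2/\varepsilon$ time.
When all nodes have the same cost, $\Ot(N/\varepsilon)$ time suffices \cite{BIS,MWW}, and on trees of unrestricted depth the exact problem is subquadratically equivalent to $(\max,+)$-convolution \cite{BIS,CMWW}.
Without precedence constraints, Chen, Lian, Mao and Zhang \cite{CLMZ} and Mao \cite{Mao} reached $\Ot(N+\varepsilon^{-2})$, and it was recently shown that any improvement of the convolution exponent carries over in full \cite{CLMZ26}.
These faster methods do not cover information-theoretic abstractions, which have both unequal costs and precedence constraints.

In this paper, we compute the entire normalized information plane to accuracy $\varepsilon$ in $\Ot(N+\varepsilon^{-2})$ operations, with no error in the constrained coordinate.
Thus, at the cost of one Q-tree search up to logarithmic factors, we obtain its solution for every $\beta$ and also solve every hard-constrained problem to accuracy $N^{-1/2}$.
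We then show that the best exponent of $1/\varepsilon$ is exactly that of $(\max,+)$-convolution.
The main new tool is a Q-function tabulated at many scales, whose errors do not add up over disjoint regions.
Our error is additive, as a fraction of $I(X;Y)$ or $H(X)$, so our results do not subsume the relative-error results above.

Section~\ref{sec:prelim} collects background, and Section~\ref{sec:problem} states the problem.
Section~\ref{sec:alg} presents two algorithms and the matching lower bound.
Section~\ref{sec:example} works through an example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quadtree Decompositions}

Let $\TW$ be the finest tree representation of the environment.
It has depth $\ell$, and its $N$ leaves are the outcomes of $X$.
For a quadtree $N=4^\ell$, but our algorithms allow any tree whose interior nodes have at least two children.
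An abstraction $\T\in\TQ$ is specified by its set $\mathcal N_{\rm int}(\T)$ of expanded nodes.
This is any set of interior nodes of $\TW$ that is closed under taking parents.
The variable $T$ is the leaf of $\T$ that contains $X$, and we write $I_X(\T)=I(T;X)$ and $I_Y(\T)=I(T;Y)$.

\subsection{Information Increments and Q-tree Search}

For an interior node $t$ with children $t'_1,\dots,t'_n$, let $\Pi$ have entries $p(t'_i)/p(t)$, and put
\[
\Delta(t)=(\Delta_X(t),\Delta_Y(t))
=p(t)\,\Big(H(\Pi),\ \mathrm{JS}_\Pi\big(p(y|t'_1),\dots,p(y|t'_n)\big)\Big).
\]
Here $\mathrm{JS}_\Pi$ is the Jensen--Shannon divergence, and $\Delta(t)=0$ if $p(t)=0$.
Both increments are nonnegative, and the chain rule gives \cite{LMT,MILP}
\begin{equation}\label{eq:add}
\big(I_X(\T),I_Y(\T)\big)=\sum_{t\in\mathcal N_{\rm int}(\T)}\Delta(t).
\end{equation}
The totals over $\TW$ are $H(X)$ and $I(X;Y)$.
As in Q-tree search, the increments are computed in one pass over the map, and we regard them as the input.

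For a point $z=(z_X,z_Y)$ and $\lambda=1/\beta>0$, let $L_\lambda(z)=z_Y-\lambda z_X$.
A tree is \emph{minimal} if every strictly smaller tree in $\TQ$ has a strictly smaller value of $L_\lambda$.

\begin{theorem}[{\cite[Theorem 4.8]{LMT}}]\label{thm:source}
Let $\T_\beta$ be the output of Q-tree search started at the root.
Every minimal tree that maximizes $L_{1/\beta}$ over $\TQ$ equals $\T_\beta$.
\end{theorem}

\subsection{Upper Chains and Convolution}

A point $z$ \emph{dominates} $x$ if $z_X\le x_X$ and $z_Y\ge x_Y$.
The \emph{upper chain} of a finite set $Z\subset\mathbb R^2$ consists of the points of its convex hull that no other point of the hull dominates.
It is a concave increasing polygonal line, possibly a single point, with vertices in $Z$.
Every point of the hull is dominated by a point of the chain, and every $L_\lambda$ is maximized at a vertex.

Sums of sets are Minkowski sums.
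The upper chain of a sum is the \emph{merge} of the chains of the summands: start at the sum of their first vertices and lay out all edges in order of decreasing slope.
We keep parallel edges separate and preserve their order within each chain.
Every breakpoint of the merge, endpoints included, is then a sum of breakpoints of the summands.

The $(\max,+)$-convolution of two sequences $a,a'$ of length $n$ is the sequence $\max_{i+i'=k}(a_i+a'_{i'})$, indexed by $k$.

\begin{definition}
A number $\kappa\in[1,2]$ is \emph{admissible} if this convolution can be computed in time $n^\kappa b^{O(1)}$ for integer entries of $b\ge\log_2 n$ bits.
\end{definition}

Direct evaluation shows that $2$ is admissible.
We make no assumption about which smaller values are.

\section{Problem Formulation}\label{sec:problem}

The two hard-constrained problems are
\begin{align}
&\max\{I_Y(\T):\ \T\in\TQ,\ I_X(\T)\le\hat R\},\label{eq:budget}\\
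&\min\{I_X(\T):\ \T\in\TQ,\ I_Y(\T)\ge\hat D\}.\label{eq:demand}
\end{align}
We seek one object that answers both of them, and the Lagrangian problem, for all parameter values.

\begin{definition}
Let $0<\varepsilon<1$.
An \emph{$\varepsilon$-frontier} is a list of points, each with pointers from which a tree attaining it can be read in $O(N)$ steps, such that the following hold.
\begin{enumerate}
\item[(F1)] For every $\beta>0$, the listed maximizer of $L_{1/\beta}$ of least rate yields the tree $\T_\beta$.
\item[(F2)] For every $\T\in\TQ$, some listed $z$ has $z_X\le I_X(\T)$ and $z_Y\ge I_Y(\T)-\varepsilon I(X;Y)$.
\item[(F3)] For every $\T\in\TQ$, some listed $z$ has $z_Y\ge I_Y(\T)$ and $z_X\le I_X(\T)+\varepsilon H(X)$.
\end{enumerate}
\end{definition}

Property (F1) gives the trees of Theorem~\ref{thm:source} for all $\beta$; computing this family is classical \cite{CLG,Dual}.
The new content lies in (F2) and (F3).
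After sorting the list and removing dominated points, one binary search gives a feasible solution of \eqref{eq:budget} within $\varepsilon I(X;Y)$ of the optimum, or of \eqref{eq:demand} within $\varepsilon H(X)$.

It is convenient to make $\TW$ binary.
We insert a balanced binary tree of auxiliary nodes, with zero increments, between each node and its children.
This does not change the attainable points.
The new tree has fewer than $2N$ nodes and depth $d\le\ell\lceil\log_2N\rceil$, with $d=2\ell$ for quadtrees.
The children of $t$ are now $t_1,t_2$, and the set of points attainable in the subtree rooted at $t$ is
\[
A(t)=\{0\}\cup\big(\Delta(t)+A(t_1)+A(t_2)\big),
\]
with $A(t)=\{0\}$ at leaves.
Let $P(t)$ be the sum of $\Delta_Y$ over this subtree, and let $P=I(X;Y)$.
We assume $P>0$, since otherwise the list $\{0\}$ suffices.
For any set $V$ of nodes of a common depth,
\begin{equation}\label{eq:mass}
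\sum_{t\in V}P(t)\le P.
\end{equation}

\section{Algorithmic Solutions}\label{sec:alg}

We give a single-scale algorithm for arbitrary real increments, followed by a multi-scale algorithm that attains the optimal exponent.
All proofs are in the appendix.
The notation $\Ot$ hides factors polynomial in $\ell$, $\log N$, $\log(1/\varepsilon)$ and, where one is specified, the bit length $b$.

Both algorithms work upward from the leaves and replace $A(t)$ by a short list $S(t)\subseteq A(t)$.
Let $E(t)$ be the set of breakpoints of the merge of the upper chains of $A(t_1)$ and $A(t_2)$.
At a leaf, $S(t)=\{0\}$.
At an interior node we select a set $K(t)$ and define $S(t)$ by
\begin{equation}\label{eq:scheme}
E(t)\subseteq K(t)\subseteq Z(t):=S(t_1)+S(t_2),\qquad
S(t)=\{0\}\cup\big(\Delta(t)+K(t)\big).
\end{equation}

\begin{definition}
The selection has \emph{layer error} $e$ if, for every set $V$ of interior nodes of a common depth and every $x\in\sum_{t\in V}Z(t)$, some $y\in\sum_{t\in V}K(t)$ has $y_X\le x_X$ and $y_Y\ge x_Y-e$.
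\end{definition}

\begin{lemma}\label{lem:scheme}
The inclusion $E(t)\subseteq Z(t)$ always holds, and all sets $E(t)$ can be computed in $\Ot(N)$ operations.
The list at the root satisfies (F1).
If the layer error is at most $\varepsilon P/d$, it also satisfies (F2).
\end{lemma}

Property (F3) will come from a second run with the coordinates exchanged.

\subsection{A Single-Scale Approach}

The usual way to shorten such lists is to round at every merge, as in \cite{Chan}, but then the errors of all nodes in a layer add up.
We instead divide each list into narrow groups and replace each group by its upper chain.
In a merge of any number of chains, only one edge is used fractionally, so this error is paid once per layer.
This is the planar form of the Shapley--Folkman principle \cite{Starr}.

Put $\delta=\varepsilon P/(3d)$.
If $P(t)<\delta$, let $K(t)=E(t)$.
Otherwise proceed in three steps.
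\begin{enumerate}
\item From each of $S(t_1)$ and $S(t_2)$, keep one point of least rate in every relevance interval of length $\delta P(t)/P$.
\item Group the kept points by relevance intervals of length $\delta$, and form the upper chain of each group.
\item Merge every chain from $t_1$ with every chain from $t_2$. Let $K(t)$ consist of $E(t)$ and all resulting breakpoints.
\end{enumerate}

\begin{theorem}\label{thm:single}
For arbitrary real increments, this procedure and its counterpart with exchanged coordinates compute an $\varepsilon$-frontier in $\Ot(N+\varepsilon^{-2})$ arithmetic operations and comparisons.
\end{theorem}

\subsection{The Multi-Scale Q-tree Search Algorithm}

Step 3 examines all pairs of chains, so it cannot benefit from a faster convolution algorithm.
To remove this obstacle we return to scalar Q-values.
From now on the increments are fixed-point numbers.
That is, in a common unit they are integers whose totals are less than $2^b$, where $b\ge\log_2N$.
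All information quantities refer to the sums \eqref{eq:add} of these numbers.

Let $J$ be the least positive integer with $2d(J+2)\le\varepsilon2^J$, so that $2^J=\Ot(1/\varepsilon)$.
For each \emph{scale} $j\in\{0,\dots,J\}$, define a bin width and a grid of multipliers by
\[
\delta_j=2^{j-J}P,\qquad
\Lambda_j=\big\{2^r(1+i\,2^{-j-3}):\ r,i\in\mathbb Z,\ -b\le r<b,\ 0\le i\le2^{j+3}\big\}.
\]
The grid runs from $2^{-b}$ to $2^b$ and has $O(b2^j)$ elements.
Consecutive elements have ratio at most $1+2^{-j-3}$.
Passing to the next scale thus halves the number of bins and doubles the number of multipliers.

\begin{definition}
The \emph{binned Q-function} of a node $t$ is
\[
Q_{j,\lambda}(t,i)=\max\big\{L_\lambda(z):\ z\in S(t),\ \lfloor z_Y/\delta_j\rfloor=i\big\},
\qquad \max\emptyset=-\infty.
\]
\end{definition}

When $\delta_j>P(t)$ there is only one bin, and its value is the node-wise Q-function of \cite{LMT}.
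Algorithm~\ref{alg:multi} convolves the binned Q-functions of the two children at all finer scales.

\begin{algorithm}[ht]
\caption{Multi-Scale Q-tree Search.}\label{alg:multi}
\KwData{increments $\Delta(t)$, accuracy $\varepsilon$}
\KwResult{the list $S$ at the root}
$S(t)\leftarrow\{0\}$ for every leaf $t$\;
\For{each interior node $t$, children before parents}{
 $K(t)\leftarrow E(t)$\;
 \For{each scale $j$ with $\delta_j\le P(t)$ and each $\lambda\in\Lambda_j$}{
  convolve $Q_{j,\lambda}(t_1,\cdot)$ with $Q_{j,\lambda}(t_2,\cdot)$\;
  for each finite output entry, add to $K(t)$ the sum of two points that attain it\;
 }
 $S(t)\leftarrow\{0\}\cup(\Delta(t)+K(t))$\;
}
\end{algorithm}

The next lemma is the core of the analysis.
The \emph{spread} of a set is the difference between its largest and smallest $Y$-coordinates.

\begin{lemma}\label{lem:multi}
Let $w>0$, and let $Z_1,\dots,Z_n\subset\mathbb Z^2$ be finite nonempty sets whose spreads sum to at most $2^Jw$.
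Suppose that two points of the same set differ by less than $2^b$ in each coordinate.
For each $j\in\{0,\dots,J\}$, let each $Z_v$ be covered by nonempty subsets of spread at most $2^jw$, called its classes of scale $j$.
Let $K_v\subseteq Z_v$ contain a maximizer of $L_\lambda$ over each class of scale $j$, for every $j$ and every $\lambda\in\Lambda_j$.
Then for every $x\in\sum_vZ_v$ there is $y\in\sum_vK_v$ with
\[
y_X\le x_X,\qquad y_Y\ge x_Y-(J+2)w.
\]
\end{lemma}

The error bound has no factor $n$.
At each scale, the proof sets aside some summands that can move in both directions at nearly constant slope.
The other summands pass to the next scale, and those set aside correct the larger displacement that results.
This leads to our main theorem.

\begin{theorem}\label{thm:main}
Let $\kappa$ be admissible.
For every $p(x,y)$ and every $\varepsilon\in(0,1)$, Algorithm~\ref{alg:multi} and its counterpart with exchanged coordinates compute an $\varepsilon$-frontier in time
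\[
\Ot\big(N+\varepsilon^{-\kappa}\big).
\]
\end{theorem}

Only additivity and nonnegativity of the increments are used.
The same bounds therefore hold when the rate is replaced by another additive cost, such as the number of leaves.

\subsection{Influence of $p(x,y)$}

With a uniform prior on a quadtree, the rate increments are powers of four in a common unit.
One might expect this structure, together with the logarithmic depth, to allow a faster method.
It does not.

\begin{theorem}\label{thm:lower}
Let $\kappa\in[1,2]$.
Suppose that a list of attainable points satisfying (F3) can be computed in time $\Ot(N+\varepsilon^{-\kappa})$ from the $b$-bit roundings of the increments of any quadtree with uniform $p(x)$ and binary $Y$.
Then $\kappa$ is admissible.
\end{theorem}

Hence $\varepsilon$-frontiers can be computed in time $\Ot(N+\varepsilon^{-\kappa})$ if and only if $\kappa$ is admissible.
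The reduction of \cite{BIS} is free to choose the shape of the tree.
Here both the shape and the rates are prescribed, and only the occupancy probabilities can be chosen.

\section{Numerical Example}\label{sec:example}

The gap between Theorem~\ref{thm:source} and our results can be seen on an example computed by hand.
Take a $2^\ell\times2^\ell$ checkerboard with uniform prior, let $Y$ be the color of the cell, and measure information in bits.
Every aggregated cell is half black.
A tree that fully resolves a fraction $f$ of the area therefore has $I_Y=f$ and $I_X\ge2\ell f$, so its Lagrangian is at most $f(1-2\ell/\beta)$.
It follows that Q-tree search returns the root alone when $\beta\le2\ell$, and the full tree when $\beta>2\ell$.

For $\ell=2$, the undominated points are
\[
(0,0),\quad(5/2,\,1/4),\quad(3,\,1/2),\quad(7/2,\,3/4),\quad(4,1).
\]
Q-tree search finds only the first and the last.
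By (F2), an $\varepsilon$-frontier with $\varepsilon<1/4$ contains all five.

For general $\ell$, take the budget $\hat R=2\ell-8/N$, which allows every expansion except one at the lowest level.
The only feasible output of Q-tree search retains no information.
The optimum of \eqref{eq:budget} retains $1-4/N$ of the one available bit, and our algorithms retain at least $1-4/N-\varepsilon$.

\section{Conclusions}\label{sec:concl}

We have extended the guarantee of Q-tree search from the vertices of the concave envelope to the whole information plane.
Accuracy $N^{-1/2}$ costs only logarithmic factors on a quadtree, and the exponent of further accuracy equals that of $(\max,+)$-convolution.
Running with accuracy $\theta\varepsilon$ gives relative error $\varepsilon$ for all budgets whose optimum is at least $\theta I(X;Y)$.
We have not determined the best running time for relative error at smaller budgets.

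\begin{thebibliography}{99}
\bibitem{TPB} N. Tishby, F. C. Pereira and W. Bialek, ``The information bottleneck method,'' \emph{Allerton Conference}, 1999.
\bibitem{LMT} D. T. Larsson, D. Maity and P. Tsiotras, ``Q-search trees: An information-theoretic approach towards hierarchical abstractions for agents with computational limitations,'' arXiv:1910.00063, 2019. Journal version in \emph{IEEE Trans. Robotics}, vol. 36, no. 6, 2020.
\bibitem{MILP} D. T. Larsson, D. Maity and P. Tsiotras, ``Information-theoretic abstractions for resource-constrained agents via mixed-integer linear programming,'' arXiv:2102.10015, 2021.
\bibitem{LP} D. T. Larsson, D. Maity and P. Tsiotras, ``A linear programming approach for resource-aware information-theoretic tree abstractions,'' arXiv:2208.04220, 2022.
\bibitem{Dual} D. T. Larsson, D. Maity and P. Tsiotras, ``A dual approach for hierarchical information-theoretic tree abstractions,'' arXiv:2512.01985, 2025.
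\bibitem{CLG} P. A. Chou, T. Lookabaugh and R. M. Gray, ``Optimal pruning with applications to tree-structured source coding and modeling,'' \emph{IEEE Trans. Inform. Theory}, vol. 35, no. 2, 1989.
\bibitem{JL} Z. Jin and D. T. Larsson, ``A sample-based approach for hierarchical information-theoretic compression of probabilistic occupancy grids,'' arXiv:2609.27330, 2026.
\bibitem{LSC} J. Lin, J. A. Storer and M. Cohn, ``Optimal pruning for tree-structured vector quantization,'' \emph{Information Processing \& Management}, vol. 28, no. 6, 1992.
\bibitem{JN} D. S. Johnson and K. A. Niemi, ``On knapsacks, partitions, and a new dynamic programming technique for trees,'' \emph{Math. Oper. Res.}, vol. 8, no. 1, 1983.
\bibitem{BIS} A. Backurs, P. Indyk and L. Schmidt, ``Better approximations for tree sparsity in nearly-linear time,'' \emph{SODA}, 2017.
\bibitem{MWW} M. Mucha, K. W\k{e}grzycki and M. W{\l}odarczyk, ``A subquadratic approximation scheme for Partition,'' arXiv:1804.02269, 2018.
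\bibitem{CMWW} M. Cygan, M. Mucha, K. W\k{e}grzycki and M. W{\l}odarczyk, ``On problems equivalent to $(\min,+)$-convolution,'' \emph{ACM Trans. Algorithms}, vol. 15, no. 1, 2019.
\bibitem{CLMZ} L. Chen, J. Lian, Y. Mao and G. Zhang, ``A nearly quadratic-time FPTAS for knapsack,'' \emph{STOC}, 2024.
\bibitem{Mao} X. Mao, ``$(1-\varepsilon)$-approximation of knapsack in nearly quadratic time,'' \emph{STOC}, 2024.
\bibitem{CLMZ26} L. Chen, J. Lian, Y. Mao and G. Zhang, ``From convolution to knapsack approximation,'' arXiv:2611.22809, 2026.
\bibitem{Chan} T. M. Chan, ``Approximation schemes for 0-1 knapsack,'' \emph{SOSA}, 2018.
\bibitem{Starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol. 37, no. 1, 1969.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:scheme}}

The upper chain of $A(t)$ equals that of $\{0\}\cup(\Delta(t)+E(t))$.
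By induction, $S(t)$ therefore contains its vertices, and $E(t)\subseteq Z(t)$.
Merging adds the numbers of edges, and inserting $0$ adds at most one more.
So the chain of $A(t)$ has at most as many edges as the subtree at $t$ has interior nodes.
The sets $E(t)$ thus have total size $O(N)$ at each depth, and they are computed in $\Ot(N)$ operations.

Each nonzero point of $S(t)$ stores pointers to its two summands.
Following the pointers and dropping the auxiliary nodes gives a tree that attains the point.
We then prune every expanded node whose expanded descendants, itself included, all have zero increments.

To prove (F1), note that every maximizer of $L_{1/\beta}$ contains a minimal maximizer, and hence contains $\T_\beta$ by Theorem~\ref{thm:source}.
The point of $\T_\beta$ is therefore the maximizer of least rate.
It is a vertex of the upper chain, so it is listed.
Any tree attaining it consists of $\T_\beta$ and further expansions with zero increments.
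The final pruning removes these expansions and, by minimality, no others.

To prove (F2), fix a tree $\T$, let $V_k$ be its set of expanded nodes at depth $k$ of the binary tree, and let $e$ be the layer error.
For $k=d,d-1,\dots,0$ we choose $s_t\in S(t)$ for $t\in V_k$ so that
\[
x^{(k)}=\sum_{i<k}\sum_{t\in V_i}\Delta(t)+\sum_{t\in V_k}s_t
\]
has rate at most $I_X(\T)$ and relevance at least $I_Y(\T)-(d-k)e$.
For $k=d$ this is \eqref{eq:add}, since $V_d=\emptyset$.
Given the choice at depth $k+1$, put $s_t=0$ at the unexpanded nodes of that depth.
Then $s_{t_1}+s_{t_2}\in Z(t)$ for each $t\in V_k$.
Replace these points jointly by points $y_t\in K(t)$, with no increase in total rate and a loss of at most $e$ in total relevance.
Setting $s_t=\Delta(t)+y_t$ completes the step.
Finally, $x^{(0)}$ belongs to the list at the root. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:single}}

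Let $V$ be a set of interior nodes of a common depth, and let $x_t\in Z(t)$ for $t\in V$.
If $P(t)\ge\delta$, replace the two summands of $x_t$ by their representatives from Step 1.
The rate does not increase, and by \eqref{eq:mass} the total loss of relevance is at most $2\delta$.
The new point is dominated by a point on one of the merges $\Gamma_t$ of Step 3.
If $P(t)<\delta$, then $x_t$ is dominated by a point on the chain $\Gamma_t$ through $E(t)$.
In both cases the breakpoints of $\Gamma_t$ lie in $K(t)$, and each edge rises by at most $\delta$.

The sum of these points is dominated by a point on the merge of all the $\Gamma_t$.
Move from that point to the lower end of its edge.
This does not increase the rate, loses at most $\delta$, and ends in $\sum_{t\in V}K(t)$.
The layer error is thus at most $3\delta=\varepsilon P/d$, and Lemma~\ref{lem:scheme} gives (F1) and (F2).

If $P(t)\ge\delta$, each child has at most $2P(t)/\delta$ groups, with at most $3P/P(t)$ points in each.
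Step 3 therefore takes $O(P(t)P/\delta^2)$ operations and creates at most that many points.
By \eqref{eq:mass}, the sum over one depth is $O(P^2/\delta^2)=O(d^2/\varepsilon^2)$.
Steps 1 and 2 are nearly linear in the list sizes, with intervals located by binary search.
This proves the operation count.

For (F3), apply the same procedure to the points $(-z_Y,-z_X)$.
This map preserves sums, domination and upper chains.
Intervals are now taken along the rate axis, $P(t)$ becomes the sum of $\Delta_X$ over the subtree, and $P$ becomes $H(X)$.
Property (F2) for the transformed points is (F3) for the original ones.
We return the union of the two lists. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:multi}}

Put $w_j=2^jw$.
For points $x_v$ and an index set $R$, write $x(R)=\sum_{v\in R}x_v$.
We prove the following statement by downward induction on $j$.

\medskip
\noindent\textbf{Claim $j$.}
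\emph{For every index set $V$ and all $x_v\in Z_v$, there are $y,y'\in\sum_{v\in V}K_v$ with $|y_Y-y'_Y|\le w_j$, and a point $z$ on the segment $[y,y']$, such that}
\[
z_X\le x(V)_X,\qquad z_Y\ge x(V)_Y-(J-j+1)w.
\]

Claim $0$ implies the lemma: take the endpoint of smaller rate, which loses at most a further $w$.
The claim is trivial for $V=\emptyset$, so let $V\neq\emptyset$.

\medskip
\noindent\emph{Step 1: two consecutive multipliers.}
For each $v$, fix a class of scale $j$ containing $x_v$.
For $\lambda\in\Lambda_j$, let $g_v(\lambda)\in K_v$ maximize $L_\lambda$ over this class.
Since the coordinates are integers that differ by less than $2^b$,
\[
g_v(2^{-b})_Y\ge(x_v)_Y,\qquad g_v(2^b)_X\le(x_v)_X.
\]
If $\sum_vg_v(2^b)_Y\ge x(V)_Y$, take $y=y'=z=\sum_vg_v(2^b)$.
Otherwise there are consecutive $\lambda<\lambda'$ in $\Lambda_j$ such that the points $h_v=g_v(\lambda)$ and $l_v=g_v(\lambda')$ satisfy
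\[
l(V)_Y<x(V)_Y\le h(V)_Y.
\]
For $u=h_v-l_v$, optimality gives $L_\lambda(u)\ge0\ge L_{\lambda'}(u)$.
Hence $u_X\ge0$, and
\begin{equation}\label{eq:step}
\lambda u_X\le u_Y\le\lambda'u_X,\qquad 0\le u_Y\le w_j.
\end{equation}
For $R\subseteq V$, define
\[
D^-(R)=x(R)_Y-l(R)_Y,\qquad D^+(R)=h(R)_Y-x(R)_Y,\qquad D(R)=\min\{D^-(R),D^+(R)\}.
\]
Adding one index to $R$ changes each of these numbers by at most $w_j$.

\medskip
\noindent\emph{Step 2: moving at nearly constant slope.}
Switching the indices of $R$ from $l_v$ to $h_v$ one at a time gives a polygonal path $\Gamma_R$ from $l(R)$ to $h(R)$.
Its vertices lie in $\sum_{v\in R}K_v$, and its edges satisfy \eqref{eq:step}.
Let $\mu=\lambda'$ if $D^-(R)\le D^+(R)$, and $\mu=\lambda$ otherwise.
Suppose that
\begin{equation}\label{eq:cond}
D(R)\le4w_j,\qquad -D^-(R)\le s\le D^+(R),\qquad |s|\le3w_j.
\end{equation}
We show that some point $q$ of $\Gamma_R$ satisfies
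\begin{equation}\label{eq:q}
q_Y=x(R)_Y+s,\qquad L_\mu(q)\ge L_\mu(x(R))-w.
\end{equation}
A point with this $Y$-coordinate exists by the middle condition in \eqref{eq:cond}.

If $\mu=\lambda'$, start at $l(R)$, where $L_\mu(l(R))\ge L_\mu(x(R))$.
Reaching $q$ raises the $Y$-coordinate by $D^-(R)+s\le7w_j$.
By \eqref{eq:step}, $L_\mu$ falls by at most $\lambda'/\lambda-1\le2^{-j-3}$ per unit of rise.

If $\mu=\lambda$, start at $h(R)$, where $L_\mu(h(R))\ge L_\mu(x(R))$.
Reaching $q$ lowers the $Y$-coordinate by $D^+(R)-s\le7w_j$, and $L_\mu$ falls by at most $1-\lambda/\lambda'\le2^{-j-3}$ per unit.

In both cases the loss is at most $7w/8$, which proves \eqref{eq:q}.
Note that $\mu$ does not depend on $s$.

\medskip
\noindent\emph{Step 3: the case $D(V)<3w_j$.}
This case always applies when $j=J$, because $D^-(V)$ is at most the sum of the spreads.
It does not use the induction hypothesis.

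If $D^-(V)\le w$, take $y=y'=z=l(V)$.
Its rate is at most $x(V)_X$, since $L_{\lambda'}(l(V))\ge L_{\lambda'}(x(V))$ and $l(V)_Y<x(V)_Y$.
Otherwise \eqref{eq:cond} holds with $R=V$ and $s=-w$.
Then \eqref{eq:q} gives $q_Y=x(V)_Y-w$ and $q_X\le x(V)_X$.
Take $z=q$, and let $y,y'$ be the ends of an edge of $\Gamma_V$ containing it.

\medskip
\noindent\emph{Step 4: the case $D(V)\ge3w_j$.}
Here $j<J$.
Starting from $R=\emptyset$, add indices until $D(R)\ge3w_j$ for the first time.
Then $D(R)\le4w_j$.
Let $\mu$ be the multiplier that Step 2 assigns to $R$.

Apply Claim $j+1$ to $V\setminus R$, obtaining a segment and a point $\bar z$ on it.
Since $L_\mu$ is linear, one endpoint $\bar y$ satisfies $L_\mu(\bar y)\ge L_\mu(\bar z)$.
Put $s=\bar z_Y-\bar y_Y-w$.
Then $|s|\le2w_j+w\le3w_j\le D(R)$, so \eqref{eq:cond} holds.
With $q$ as in \eqref{eq:q}, the point $z=\bar y+q$ satisfies
\[
z_Y=\bar z_Y+x(R)_Y-w,\qquad L_\mu(z)\ge L_\mu\big(\bar z+x(R)\big)-w.
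\]
Together these give $z_X\le\bar z_X+x(R)_X\le x(V)_X$.
Since $\bar z_Y\ge x(V\setminus R)_Y-(J-j)w$, we also have $z_Y\ge x(V)_Y-(J-j+1)w$.
Finally, $z$ lies on an edge of $\bar y+\Gamma_R$.
The ends of this edge belong to $\sum_{v\in V}K_v$ and differ by at most $w_j$ in the $Y$-coordinate.
This proves Claim $j$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Correctness.}
Cover $Z(t)$ at scale $j$ by the nonempty sets among
\[
\big\{z+z':\ z\in S(t_1),\ z'\in S(t_2),\ \lfloor z_Y/\delta_j\rfloor+\lfloor z'_Y/\delta_j\rfloor=k\big\},\qquad k=0,1,\dots
\]
Each class has spread at most $2\delta_j$.
If $\delta_j\le P(t)$, entry $k$ of the convolution in Algorithm~\ref{alg:multi} is the maximum of $L_\lambda$ over class $k$, and a maximizer is put in $K(t)$.
If $\delta_j>P(t)$, the only class is $Z(t)$, and $E(t)$ contains a maximizer for every $\lambda$.

The spread of $Z(t)$ is at most $P(t)$.
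By \eqref{eq:mass}, Lemma~\ref{lem:multi} therefore applies with $w=2\delta_0$ to any set of nodes of a common depth.
The layer error is at most $2(J+2)2^{-J}P\le\varepsilon P/d$, and Lemma~\ref{lem:scheme} gives (F1) and (F2).
Property (F3) follows by exchanging the coordinates as in the proof of Theorem~\ref{thm:single}.
That run bins points by rate and scores them by $\lambda z_Y-z_X$.

\medskip
\noindent\emph{Running time.}
For $\delta_j\le P(t)$, the sequences convolved at $t$ have length at most $n_{t,j}=\lfloor P(t)/\delta_j\rfloor+1\le2P(t)/\delta_j$.
By \eqref{eq:mass}, these lengths sum to at most $2^{J-j+1}$ over one depth.
Since $\kappa\ge1$, for each depth and scale we have
\begin{equation}\label{eq:cost}
|\Lambda_j|\sum_tn_{t,j}^{\kappa}\le O(b2^j)\,\big(2^{J-j+1}\big)^\kappa=O\big(b2^{J\kappa}\big).
\end{equation}
The same calculation with exponent $1$ bounds the number of table entries and of selected points.
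Together with the sets $E(t)$, all lists thus have total size $\Ot(N+2^J)$.

To fill the tables at a given scale, compute the upper chain of each bin and walk along it as $\lambda$ runs through $\Lambda_j$.
This takes time nearly linear in the list sizes plus the number of table entries.

After multiplication by $2^{b+j+3}$, the finite entries are integers of $O(b+J)$ bits.
We replace $-\infty$ by a sufficiently negative integer of $O(b+J)$ bits, and discard the outputs that use it.
To recover maximizers, multiply both sequences by $n_{t,j}$ and add $i$ to entry $i$ of the first.
Each output then reveals a maximizing index modulo $n_{t,j}$.
Summing \eqref{eq:cost} over the $d$ depths and $J+1$ scales, the convolutions take time $\Ot(2^{J\kappa})=\Ot(\varepsilon^{-\kappa})$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $a^{(1)},a^{(2)}$ be integer sequences indexed by $0,\dots,n-1$, where $n\ge2$.
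After a shift, their entries lie in $[0,B]$ with $B=2^{O(b)}$ and $b\ge\log_2n$.
We construct an occupancy grid whose frontier reveals their convolution.

\medskip
\noindent\emph{Step 1: the quadtree.}
Let $c$ be the least integer with $\rho:=4^c-1\ge\max\{3,\log_2n\}$, and let $m=\lceil\log_\rho n\rceil\le\rho$.
Take the complete quadtree of depth $\ell=c(m+2)+3$.
Since $(1+1/\rho)^m<3$ and $\rho^m<\rho n$,
\[
N=64(\rho+1)^{m+2}=O(n\log^3n).
\]
Let the cells have height $0$.
A node of height $h\ge1$ has rate increment $(8/N)4^{h-1}$ bits, and we call $4^{h-1}$ its \emph{weight}.
We identify a tree with its set of expanded nodes.

Choose two children of the root, labeled $\nu=1,2$, and perform the following construction in each.
To every word $\sigma$ of length $i\le m$ over $\{0,\dots,\rho-1\}$ we assign a node $t_\sigma$ of height $c(m-i+2)+2$.
The empty word is assigned to the child itself.
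Among the $\rho+1$ descendants that lie $c$ levels below $t_\sigma$, one is called \emph{spare}.
If $i<m$, the others are $t_{\sigma0},\dots,t_{\sigma(\rho-1)}$.
A word of length $m$ is \emph{terminal}, and its value is $[\sigma]=\sum_{i=1}^m\sigma_i\rho^{m-i}$.
Terminal words of value at least $n$ are discarded.

The \emph{cluster} of a word $\sigma$ of length $i$ consists of
\begin{itemize}
\item its top node $t_\sigma$ and all descendants fewer than $c$ levels below it;
\item the spare node and all its descendants of height at least $2$;
\item exactly $x_\sigma$ descendants of the spare node of height $1$.
\end{itemize}
Here $x_\sigma=0$ for $i=0$, $x_\sigma=4\sigma_i\rho^{m-i}$ for $0<i<m$, and $x_\sigma=4\sigma_m+\nu$ for $i=m$.
The spare node has $4(\rho+1)^{m-i+1}\ge x_\sigma$ descendants of height $1$, so this choice is possible.

The clusters are disjoint and connected, and the parent of $t_\sigma$ lies in the cluster of $\sigma$ with its last letter removed whenever $\sigma$ is nonempty.
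The cluster of $\sigma$ has weight $\omega_i+x_\sigma$, where $\omega_i$ is a multiple of $4$ that depends only on $i$.
The root forms one more cluster by itself.

For $0\le i_1,i_2<n$, let $\T_{i_1,i_2}$ consist of the root and, in each copy $\nu$, the clusters of all prefixes of the terminal word with value $i_\nu$.
Its weight is $r_{i_1+i_2}$, where
\[
r_k=4^{\ell-1}+2\sum_{i=0}^m\omega_i+4k+3.
\]

\medskip
\noindent\emph{Step 2: profits.}
Put $M_1=2B+1$, $M_2=(2m+2)M_1$ and $M_3=3M_2$.
We define a profit $g_0$ on interior nodes.
Nodes outside all clusters receive $-M_3$.
In a cluster of $s$ nodes, the top node receives $-(s-1)M_3$ and every other node receives $M_3$.
In addition, $t_\sigma$ receives $-M_1$ if $\sigma$ is not terminal, and $a^{(\nu)}_{[\sigma]}-M_2$ if it is.
These additional terms are all negative.
We have
\[
g_0(\T_{i_1,i_2})=a^{(1)}_{i_1}+a^{(2)}_{i_2}-C\ge-C,\qquad C=2M_2+2mM_1<M_3.
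\]

Consider any tree of weight $r_k$ with profit at least $-C$.
If it meets a cluster, it contains the top node of that cluster.
It must therefore be a union of clusters, since otherwise its profit is at most $-M_3$.
Let it have $n_\nu$ terminal clusters in copy $\nu$.
Then $n_1+2n_2\equiv3\pmod4$.
Three or more terminal clusters would give profit at most $3(B-M_2)<-C$, so $n_1=n_2=1$.
The tree thus contains some $\T_{i_1,i_2}$.
Any further cluster would lower its profit to at most $2B-C-M_1<-C$.
Hence the tree equals $\T_{i_1,i_2}$, and its weight forces $i_1+i_2=k$.
For $0\le k\le2n-2$, we conclude that
\begin{equation}\label{eq:conv}
\max\{g_0(\T):\ \T\text{ has weight }r_k\}=\max_{i_1+i_2=k}\big(a^{(1)}_{i_1}+a^{(2)}_{i_2}\big)-C.
\end{equation}

Let $M_4=1+\sum_t|g_0(t)|$ and $g(t)=g_0(t)+M_4\cdot\mathrm{weight}(t)$.
Then $g$ is positive and integer-valued, and a tree of larger weight has a strictly larger total $g$.

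\medskip
\noindent\emph{Step 3: occupancy probabilities.}
Put $G=\sum_tg(t)$, $\theta=1/(100G)$ and $\gamma=\theta^2/(\ell^2NG)$.
For each interior node, choose a dyadic rational $\alpha_t>0$ with
\[
(1-\theta)\gamma g(t)\le p(t)\alpha_t^2\le\gamma g(t).
\]
Then $\alpha_t\le\theta/\ell$.
Set $o=1/2$ at the root.
Give two children of $t$ the value $o(t)+\alpha_t$, and the other two the value $o(t)-\alpha_t$.
All values lie within $\theta$ of $1/2$.
Define $p(y=1|x)=o(x)$ at the cells, so that $p(y=1|t)=o(t)$ at every node.

The binary entropy has second derivative $-1/(o(1-o)\ln2)$.
By Taylor's theorem, for some $\tilde o$ within $\theta$ of $1/2$,
\[
\Delta_Y(t)=\frac{p(t)\alpha_t^2}{2\tilde o(1-\tilde o)\ln2}\in[1-\theta,\,1+\theta]\cdot\gamma'g(t),\qquad\gamma'=\frac{2\gamma}{\ln2}.
\]
All these numbers are needed only to $O(b)$ bits, and they can be computed in time $Nb^{O(1)}$.
After rounding the increments to sufficiently many bits, still $O(b)$, the rates are exact and every tree satisfies
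\begin{equation}\label{eq:close}
\big|I_Y(\T)/\gamma'-g(\T)\big|<1/4.
\end{equation}

\medskip
\noindent\emph{Step 4: reading off the convolution.}
Run the assumed algorithm with $\varepsilon=1/(\ell N)$.
Then $\varepsilon H(X)=2/N$ is less than one unit of weight.
Let $\T_k$ attain the maximum in \eqref{eq:conv}.
By (F3), the list contains the point of a tree $\T'$ of weight at most $r_k$ with $I_Y(\T')\ge I_Y(\T_k)$.
By \eqref{eq:close} and integrality, $g(\T')\ge g(\T_k)$.
Hence $\T'$ has weight exactly $r_k$, and $g(\T')=g(\T_k)$.

Take the largest listed relevance at weight $r_k$, divide it by $\gamma'$, and round to the nearest integer.
The result is $g(\T_k)$.
By \eqref{eq:conv}, adding $C-M_4r_k$ gives entry $k$ of the convolution.
The total time is $\Ot(N+(\ell N)^\kappa)=n^\kappa b^{O(1)}$, so $\kappa$ is admissible. \hfill$\square$

\end{document}
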